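# ON THE COST OF SIDE INFORMATION ABOUT REMOTE DATA IN NONREGULAR ESTIMATION

Claude

*Autonomous unpublished manuscript*

A helper describes i.i.d. covariates $X_1,\dots,X_n$ with $nR$ nats to a statistician, who observes $Y_t=g(\theta,X_t)+Z_t$ and estimates $\theta$ in a compact interval. In the regular theory of Ahlswede and Burnashev a positive rate affects only the constant in the minimax mean square error $e_n(R)$. We show that this principle fails for nonregular families. Let the noise be nonnegative, with a density that is smooth except for finitely many singularities of the type $|z|^{\alpha-1}$, $0<\alpha<2$, one of them at the origin. Let the covariates have a $d$-dimensional law with $\beta=d-(1-\alpha)_+>0$. Under smoothness, monotonicity and transversality conditions on $g$, and with a bounded response density if $\alpha<1$, we prove for every $R>0$ that

$$e_n(R)\sim\kappa\left(\frac{\beta\log n}{\alpha D\,nR}\right)^{2/\alpha},$$

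whereas the error is $O(n^{-2/\alpha})$ when the covariates are known. Here $\kappa$ is the minimax risk of a Poisson experiment and $D$ is the value of a single-letter design problem. The lower bound holds for all encoders.

*Key words and phrases.* Side information, nonregular regression, minimax lower bound, optimal design, single-letter characterization.

## 1. Introduction

Ahlswede and Burnashev (1990) asked how well a parameter can be estimated when part of the data is held at a remote place and can be described only at rate $R$. For regular families and finitely valued remote data they found an error of order $1/n$, as with free access, with a constant given by a multi-letter Fisher information. In their Gaussian location example even the constant is unaffected. The related work of Zhang and Berger (1988) and Han and Amari (1995, 1998), and the sharp bounds for correlations of Hadar, Liu, Polyanskiy and Shayevitz (2019), also concern regular families.

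We study how far this picture extends. Take the location model $Y_t=\theta+X_t+Z_t$, let $X_t$ have a bounded density and a finite mean, and let the noise be standard exponential. With free access the error is of order $n^{-2}$. The estimator needs the $X_t$ to precision about $1/n$, and the helper can afford this for only $nR/\log n$ of them. It turns out that no block code does asymptotically better than describing that many covariates and dropping the rest.

We prove a general formula of which this is the simplest case. Under the conditions of Section 2, one usable observation costs $(\beta/\alpha)\log n$ nats, and the observations to be paid for are chosen by a maximin design. Thus the minimax error has a single-letter characterization for a whole class of families, although the helper knows neither $\theta$ nor the responses.

Without communication constraints these models are classical; see Ibragimov and Has'minskii (1981), Smith (1994) and Chernozhukov and Hong (2004). Design criteria of the kind that appears here were introduced by Lin, Martin and Yang (2019). The closest lower bounds known to us are those of order $n\log n$ for one-way sparse set disjointness and the exists-equal problem [Dasgupta, Kumar and Sivakumar (2012); Sağlam and Tardos (2013)]. They concern decision problems and hold up to constant factors. We know of no earlier determination of even the order of $e_n(R)$ in the present models.

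The main difficulty is that the message makes the covariates dependent, so that each response carries information about the other covariates. This dependence also obstructs the tensorization of Fisher information in the regular theory [see Han and Amari (1998)]. We show that it can be ignored on a sparse random set of indices. This set contains the informative observations, together with enough uninformative ones to hide those that the helper has described badly. Our tools include the pinning argument of Montanari (2008) and Raghavendra and Tan (2012) and the energy method of Kaufman (1968). The idea that a message acts like the disclosure of a few coordinates appears in Unruh (2007) and in Göös, Lovett, Meka, Watson and Zuckerman (2016).

Section 2 gives the model, and Section 3 collects facts about singular densities. The lower bound is proved in Section 4. Section 5 constructs an encoder, and Section 6 shows that it attains the bound. Section 7 evaluates the formula.

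## 2. A nonregular model with side information

Let $\Theta$ be a compact interval of positive length. Let the $X_t$ be i.i.d. with law $P$ and support $\mathcal X\subset\mathbb R^p$. Let the $Z_t$ be i.i.d. with density $f$, independent of the $X_t$, and put

$$Y_t=g(\theta,X_t)+Z_t,\qquad 1\le t\le n.\tag{2.1}$$

Logarithms are natural. The minimax error is

$$e_n(R)=\inf_{s_n,\hat\theta}\ \sup_{\theta\in\Theta}E_\theta\big|\hat\theta(Y^n,s_n(X^n))-\theta\big|^2,\tag{2.2}$$

where $s_n$ takes at most $e^{nR}$ values. We write $e_n^*(R)$ when $s_n(X^n)$ may be replaced by any finite-valued randomized function $U$ of $X^n$ with mutual information $I(X^n\wedge U)\le nR$. Clearly $e_n^*(R)\le e_n(R)$.

The letters $c,C$ denote positive constants, which may change from line to line. The following two conditions on the noise are assumed throughout.

**(Z1)** $f$ vanishes on $(-\infty,0)$. There are $\alpha\in(0,2)$ and a finite set $\Sigma\ni0$ such that, for $a\in\Sigma$, the finite limits $c_a^\pm=\lim_{z\downarrow0}z^{1-\alpha}f(a\pm z)$ exist and $c_a^++c_a^->0$.

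**(Z2)** $\sqrt f$ is locally absolutely continuous off $\Sigma$. With $\langle z\rangle=\operatorname{dist}(z,\Sigma)$,
$$\int_{\langle z\rangle>r}\big((\sqrt f)'\big)^2\,dz\le Cr^{\alpha-2},\qquad 0<r\le1.$$

They hold for exponential and uniform noise with $\alpha=1$, and for gamma and Weibull noise of shape $\alpha<2$. The conditions on the covariates involve a number $d$ with

$$\beta=d-(1-\alpha)_+>0.\tag{2.3}$$

**(X1)** $E|X_1|<\infty$, and every ball of radius $r$ has $P$-measure at most $Cr^d$.

**(X2)** Each bounded part of $\mathcal X$ can be covered by $O(r^{-d})$ balls of radius $r$, as $r\to0$.

For the regression function, with $\dot g=\partial g/\partial\theta$, we use:

**(G1)** $g$ is Lipschitz in $x$, uniformly in $\theta$. The function $\dot g$ is Lipschitz on $\Theta\times\mathcal X$, and $0<w_-\le\dot g\le w_+<\infty$.

**(G2)** For some $\sigma>(1-\alpha)_+$, all $x\ne x'$ in $\mathcal X$ and all $r>0$,
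$$\operatorname{Leb}\{\theta\in\Theta:|g(\theta,x)-g(\theta,x')|\le r|x-x'|\}\le Cr^\sigma.$$

**(G3)** If $\alpha<1$, the density of $Y_1$ is bounded, uniformly in $\theta$.

Condition (G2) is a transversality condition of the kind used for projections of measures [cf. Peres and Schlag (2000)]. It excludes coordinates of $x$ that have no effect on the response. Finally, the design constant is

$$D=\sup_\xi\ \min_{\theta\in\Theta}\int\dot g(\theta,x)^\alpha\,\xi(dx),\tag{2.4}$$

where $\xi$ ranges over the probability measures on $\mathcal X$.

The following examples are verified in Section 7.

**EXAMPLE 1** (Location). Let $g=\theta+x$, and let $X_1$ have a bounded density and a finite mean. Then $e_n(R)\sim\kappa m^{-2/\alpha}$ with $m=\max(1,\alpha)\,nR/\log n$. For standard exponential noise $\kappa=1$, and for uniform noise on $[0,1]$, $\kappa=\frac12$.

**EXAMPLE 2** (Polynomials). Let $p\ge2$, $\Theta=[0,1]$ and $g=\sum_{j=1}^px_j\theta^{j-1}$. Let $X_1$ be uniform on $[0,1]\times[\frac12,1]\times[0,1]^{p-2}$, and let the noise be standard exponential. Then $e_n(R)\sim(p\log n/(nR))^2$. The helper pays for all $p$ coordinates, although only one linear combination of them enters the response.

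## 3. On singular densities and the constant $\kappa$

For nonnegative integrable functions put $H^2(F,G)=\int(\sqrt F-\sqrt G)^2$. This functional is homogeneous of degree one and subadditive in the pair $(F,G)$. In particular, it does not increase when the same nonnegative function is added to both arguments. It is at most $\int(F-G)^2/(F+G)$. The variation distance between two product laws is at most the square root of the sum of the $H^2$ of their factors.

For small $r>0$ split $f$ into an outer and an inner part:

$$f_r^{\rm o}(z)=f(z)\min\{1,(\langle z\rangle/r-1)_+\}^2,\qquad f_r^{\rm i}=f-f_r^{\rm o}.$$

The outer part vanishes for $\langle z\rangle\le r$, equals $f$ for $\langle z\rangle\ge2r$, and is nonincreasing in $r$.

**LEMMA 1.** *For small $r$ and $u$:*

(a) $\int f_r^{\rm i}\le Cr^\alpha$.

(b) $H^2\big(f(\cdot-u),\,f_r^{\rm o}+f_r^{\rm i}(\cdot-u)\big)\le Cu^2r^{\alpha-2}$, *and* $H^2(f,f(\cdot-u))\le C|u|^\alpha$.

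(c) $\int\inf_{v\in J}f_r^{\rm o}(y-v)\,dy\ge1-Cr^{\alpha/2}$ *for every interval $J$ of length at most $r$.*

**PROOF.** Part (a) follows from (Z1). By (Z1) and (Z2), $\int((\sqrt{f_r^{\rm o}})')^2\le Cr^{\alpha-2}$. Hence $H^2(f_r^{\rm o},f_r^{\rm o}(\cdot-u))\le Cu^2r^{\alpha-2}$. Subadditivity gives both claims in (b), the second with $r=|u|$.

By the Cauchy–Schwarz inequality, $\int|(f_r^{\rm o})'|\le Cr^{\alpha/2-1}$. The integral in (c) is at least $\int f_r^{\rm o}-r\int|(f_r^{\rm o})'|$. □

Put $\lambda_a(\pm v)=c_a^\pm v^{\alpha-1}$ for $v>0$. Let $\Pi_u$ be the Poisson process on $\Sigma\times[-B,B]$ with intensity $\lambda_a(v-u)$ at $(a,v)$. Let $\kappa(A,B)$ be the minimax quadratic risk for estimating $u\in[-A,A]$ from $\Pi_u$. It is nondecreasing in $A$ and nonincreasing in $B$. Define

$$\kappa=\sup_A\inf_B\kappa(A,B).\tag{3.1}$$

We have $0<\kappa<\infty$. Indeed, $\sum_a\int_{\mathbb R}(\sqrt{\lambda_a(v)}-\sqrt{\lambda_a(v-1)})^2dv$ is finite. So the Hellinger affinity of $\Pi_0$ and $\Pi_1$ is bounded below uniformly in $B$, and $\kappa>0$ by the two-point bound. For finiteness, let $B\ge A$ and estimate $u$ by the smallest point with $a=0$, truncated at $A$. The error exceeds $v$ with probability at most $\exp(-c_0^+v^\alpha/\alpha)$.

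In the next two lemmas $w_1,\dots,w_j\in[w_-,w_+]$ are known weights, $M=\sum w_t^\alpha$ and $b=M^{-1/\alpha}$. Both lemmas are variants of classical facts.

**LEMMA 2.** *Fix $A,B$. Let $\tilde Z_t=Z_t+w_tb(u+\zeta_t)$, where $|u|\le A$ and the $\zeta_t$ are constants. Consider those points $(a,(\tilde Z_t-a)/(w_tb))$ that lie in $\Sigma\times[-B,B]$, each labelled by its index $t$. As $M\to\infty$ and $\max|\zeta_t|\to0$, their variation distance from $\Pi_u$, with independent labels of law $(w_t^\alpha/M)_t$, tends to zero uniformly.*

**PROOF.** For large $M$ the index $t$ produces at most one point. By (Z1) its density is

$$w_tb\,f\big(a+w_tb(v-u-\zeta_t)\big)=\frac{w_t^\alpha}{M}\Big[\lambda_a(v-u-\zeta_t)+o(1)|v-u-\zeta_t|^{\alpha-1}\Big],$$

which has mass $O(1/M)$. Replacing it by a Poisson process with this intensity costs $O(M^{-2})$ in variation, and there are $O(M)$ indices. The bracket converges to $\lambda_a(v-u)$ in $L^1[-B,B]$, uniformly. The variation distance of two Poisson processes is at most the $L^1$ distance of their intensities. □

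**LEMMA 3.** *Let $\vartheta$ be uniform on $[-\Delta,\Delta]$. As $M\to\infty$ and $\Delta/b\to\infty$, the Bayes risk for estimating $\vartheta$ from $(Z_t+w_t\vartheta)_{t\le j}$ is at least $(\kappa-o(1))M^{-2/\alpha}$, uniformly in the weights.*

**PROOF.** First let $\vartheta=bu$ with $|u|\le A$, and restrict estimators of $u$ to $[-A,A]$. Put $r=B_0b$ and replace each density $f(\cdot-w_tbu)$ by $f_r^{\rm o}+f_r^{\rm i}(\cdot-w_tbu)$. By Lemma 1(b) the law changes by at most $CAB_0^{\alpha/2-1}$ in variation.

In the new experiment the labelled points of Lemma 2 are sufficient, if $B\ge(2B_0+w_+A)/w_-$. The labels of the limiting process carry no information. So the minimax risk for $u$ in the original experiment is at least

$$\kappa(A,B)-CA^3B_0^{\alpha/2-1}-o(1).\tag{3.2}$$

Now take an estimator with Bayes risk $\mathcal R$. Draw $\vartheta'$ uniformly from $[-\Delta+Ab,\Delta-Ab]$, add $w_t\vartheta'$ to observation $t$, apply the estimator and subtract $\vartheta'$. For $|\vartheta|\le Ab$ the resulting risk is at most $\mathcal R\Delta/(\Delta-Ab)$. Compare this with (3.2), and let first $B_0$ and then $A$ tend to infinity. □

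## 4. The lower bound

**THEOREM 1.** *Assume* (Z1), (Z2), (2.3), (X1), (G1) *and* (G2). *If $\inf R_n>0$ and $R_n=O(\log n)$, then*

$$\liminf_{n\to\infty}\Big(\frac{nR_n}{\log n}\Big)^{2/\alpha}e_n^*(R_n)\ \ge\ \kappa\Big(\frac{\beta}{\alpha D}\Big)^{2/\alpha}.$$

Fix $\varepsilon\in(0,\frac12)$ with $(2p+1)\varepsilon<\beta$ and $\varepsilon<\sigma-(1-\alpha)_+$. In this section constants may depend on $\varepsilon$, and $n$ is large. Put

$$k=nR_n,\qquad h=n^{-1/\alpha},\qquad\Delta=h(\log n)^{2/\alpha},\qquad K=h^{-\gamma},\qquad\gamma=\min\Big\{\frac{\varepsilon^2}{50\beta},\frac{\alpha\varepsilon}{24}\Big\}.$$

Let $\rho$ and $\delta$ be the numbers $h(\Delta/h)^{7/(2-\alpha)}$ and $h^\varepsilon$, rounded up to powers of 2. Then

$$\Delta=o(\rho),\qquad n\rho^\alpha\le(\log n)^C,\qquad n\Delta^2\rho^{\alpha-2}=o\big((h/\Delta)^4\big).\tag{4.1}$$

We write $f^{\rm o},f^{\rm i}$ for $f_\rho^{\rm o},f_\rho^{\rm i}$. A *cell* is a half-open dyadic cube of side $\delta$. Let $Q_t$ be the cell containing $X_t$, and let $P_t=P(\cdot\,|Q_t)$.

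### A. Removing the dependence on a sparse set

**PROPOSITION 1.** *Let $I(X^n\wedge U)\le k$ and $1/n\le\eta\le1/36$. There is an integer $i_0\le3n\sqrt\eta$ with the following properties. Let $S$ be a uniformly chosen $i_0$-subset of $\{1,\dots,n\}$, independent of everything else. Put $W=(U,Q^n,S,X_S)$, and let $q_t$ be the law of $X_t$ given $W$.*

(a) $E\sum_{t\notin S}\mathrm{KL}(q_t\|P_t)\le k$.

(b) *Let $0<\pi\le\eta$ be a constant. Given $(W,X^n)$, let the variables $Y_t$, $t\notin S$, be independent with densities*

$$(1-\eta)\bar F_t(y)+(\eta-\pi)F_t(y|X_t)+\pi G_t(y|X_t),\tag{4.2}$$

*where the probability densities $\bar F_t,F_t,G_t$ may depend on $W$. If every $G_t(y|X_t)$ is replaced by $\bar G_t(y)=\int G_t(y|x)q_t(dx)$, then the law of $(W,Y_{S^c})$ changes in variation by at most $C(k\pi\sqrt\eta)^{1/2}+e^{-\eta n/3}$.*

**PROOF.** Let $I_i$ be the average of $I(X_t\wedge U|Q^n,X_V)$ over all $i$-sets $V$ and all $t\notin V$. The chain rule, averaged over all orderings, gives

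$$\sum_{i=0}^{n-1}I_i=I(X^n\wedge U|Q^n)\le k.$$

The $X_t$ are independent given $Q^n$. Hence, for disjoint $V,V',\{t\}$,

$$I(X_t\wedge U|Q^n,X_V,X_{V'})-I(X_t\wedge U|Q^n,X_V)=I(X_t\wedge X_{V'}|U,Q^n,X_V).\tag{4.3}$$

Thus $I_i$ is nondecreasing, and $(n-i)I_i\le k$. The left side of (a) equals $(n-i_0)I_{i_0}$, so (a) holds for any $i_0$.

Put $j=\lceil2\eta n\rceil$ and $l=\lfloor\eta^{-1/2}\rfloor$. Then $lj\le3n\sqrt\eta\le n/2$ and $I_{lj}\le2k/n$. We can therefore choose $i_0\in\{0,j,\dots,(l-1)j\}$ with

$$I_{i_0+j}-I_{i_0}\le\frac{2k}{nl}\le\frac{4k\sqrt\eta}{n}.\tag{4.4}$$

Realize (4.2) by choosing one of its three terms independently for each $t\notin S$. Let $S'$ and $T$ be the sets where the second and the third term are chosen. Given $S$, these sets are independent of $(X^n,U)$. Also $|S'|+|T|\le j$ except with probability $e^{-\eta n/3}$.

Condition on sizes satisfying this inequality. The chain rule along a random ordering of $T$, together with (4.3) and (4.4), gives

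$$E\,\mathrm{KL}\Big(P_{X_T|W,X_{S'}}\,\Big\|\bigotimes_{t\in T}q_t\Big)=\sum_{i=0}^{|T|-1}\big(I_{i_0+|S'|+i}-I_{i_0}\big)\le\frac{4k\sqrt\eta}{n}\,|T|.$$

Given $(W,S',T,X_{S'})$, the responses outside $T$ are independent of $X_T$. The replacement in (b) amounts to drawing $X_T$ afresh from $\bigotimes_{t\in T}q_t$. Since $E|T|\le\pi n$, the inequalities of Pinsker and Jensen prove (b). □

### B. Hiding a badly described covariate

The next result concerns one observation. If the conditional law of its covariate is sufficiently spread out, a small piece $\Gamma$ of the outer density masks the movement of the inner density.

**PROPOSITION 2.** *Let $\mu$ be a measure of mass at most 1 on a cell $Q$, with $\mu\le h^{\varepsilon-\beta}P$. There are sets $L(\theta)\subset Q\cap\mathcal X$ with*

$$\int_\Theta\mu\big(L(\theta)^c\big)\,d\theta\le C/K\tag{4.5}$$

*and the following property. Fix $\theta$ and $|u|\le\Delta$, and put $v=g(\theta,\cdot)$, $w=\dot g(\theta,\cdot)$. There is a function $\Gamma(y|x)$, $x\in L(\theta)$, such that:*

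(a) $0\le\Gamma(y|x)\le f^{\rm o}(y-v(x))$ *and* $\int\Gamma(y|x)\,dy\le CK^2\rho^\alpha$. *Moreover, $\Gamma(y|x)=0$ if $\langle y-v(x)\rangle>C_1\delta$, for a constant $C_1$.*

(b) *The functions*
$$\Psi_j(y)=\int_{L(\theta)}\big[f^{\rm i}(y-v(x)-juw(x))+\Gamma(y|x)\big]\mu(dx),\qquad j=0,1,$$
*satisfy $H^2(\Psi_0,\Psi_1)\le C\rho^\alpha K^{-\min(1,\alpha)}$.*

**PROOF.** *Step 1: decomposition of $\mu$.* Put $\tau=(1-\alpha)_++\varepsilon/2<\sigma$. We remove disjoint sets $V_1,V_2,\dots$ from $Q$. Let $\mu'$ be the restriction of $\mu$ to what remains. If its mass is at most $h^{\varepsilon/4}$, we stop. Otherwise we choose a dyadic cube $Q'\subset Q$, of side $r\in[\rho,\delta]$, which maximizes $\mu'(Q')/r^\tau$. We let $V_i$ be the remaining part of $Q'$ and put $r_i=r$. The procedure ends after finitely many steps.

Since $Q$ itself is a candidate, (X1) gives

$$h^{\varepsilon/4}<\mu(V_i)r_i^{-\tau}\le Ch^{\varepsilon-\beta}r_i^{d-\tau}=Ch^{\varepsilon/2}(r_i/h)^{\beta-\varepsilon/2}.$$

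Hence $r_i/h\ge h^{-\varepsilon/(4\beta)}$. By the choice of $\gamma$,

$$(r_i/\rho)^{\varepsilon/2}\ge K^5.\tag{4.6}$$

By maximality, the probability measure $\mu_i=\mu(\cdot\cap V_i)/\mu(V_i)$ gives mass at most $C(r/r_i)^\tau$ to every ball of radius $r\ge\rho$.

*Step 2: the sets $L(\theta)$.* For $x\in V_i\cap\mathcal X$, condition (G2) yields

$$\begin{aligned}\int_\Theta\mu_i\{x':|g(\theta,x')-g(\theta,x)|\le6\rho\}\,d\theta&\le C\int\min\{1,(\rho/|x-x'|)^\sigma\}\,\mu_i(dx')\\&\le C\sum_{l\ge0}2^{-l\sigma}(2^l\rho/r_i)^\tau\le C(\rho/r_i)^\tau.\end{aligned}$$

Let $V_i(\theta)$ consist of the $x\in V_i\cap\mathcal X$ for which the integrand on the left is at most $K(\rho/r_i)^\tau$. Put $L(\theta)=\bigcup_iV_i(\theta)$. Markov's inequality and $h^{\varepsilon/4}\le1/K$ give (4.5).

*Step 3: the function $\Gamma$.* Fix $\theta$, $u$ and $i$. Let $\mu_i'$ be the restriction of $\mu_i$ to $V_i(\theta)$, and let $\nu$ be its image under $v$. The support of $\nu$ has diameter at most $Cr_i$. Every interval $J$ of length at most $6\rho$ satisfies

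$$\nu(J)\le K(\rho/r_i)^\tau\le K^{-4}.\tag{4.7}$$

Let $\tilde f(z)=f^{\rm i}(z)1\{\langle z\rangle\ge\rho/K\}$. Then

$$\tilde f\le CK\rho^{\alpha-1},\qquad\int(f^{\rm i}-\tilde f)\le C\rho^\alpha K^{-\alpha}.\tag{4.8}$$

Put $\varphi_j(y)=\int\tilde f(y-v(x)-juw(x))\,\mu_i'(dx)$ and $\varphi=\varphi_0+\varphi_1$. Since $|uw|\le\rho$, only those $x$ with $\langle y-v(x)\rangle\le3\rho$ contribute. Therefore

$$\int\varphi\le C\rho^\alpha,\qquad\sup\varphi\le CK^2\rho^{\alpha-1}(\rho/r_i)^\tau.\tag{4.9}$$

For $x\in V_i(\theta)$ define

$$\Gamma(y|x)=\min\{f^{\rm o}(y-v(x)),\,K^2\varphi(y)\}.$$

This function satisfies (a), because $v$ varies by at most $C\delta$ on $Q\cap\mathcal X$.

*Step 4: the Hellinger bound.* Put $\bar\Gamma(y)=\int\Gamma(y|x)\mu_i'(dx)$, and call $y$ *covered* if $\bar\Gamma(y)\ge K\varphi(y)$. Then

$$H^2(\varphi_0+\bar\Gamma,\varphi_1+\bar\Gamma)\le\int\frac{\varphi^2}{\varphi+\bar\Gamma}\le\frac{C\rho^\alpha}{K}+\int_{\text{not covered}}\varphi.\tag{4.10}$$

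Consider $a\in\Sigma$ with $c_a^+>0$. The case $c_a^->0$ is its mirror image. For $2\rho\le z\le Cr_i$, we obtain from (Z1), (4.6) and (4.9) that

$$f^{\rm o}(a+z)\ge cz^{\alpha-1}\ge c\rho^{\alpha-1}(\rho/r_i)^{(1-\alpha)_+}\ge K^2\sup\varphi.\tag{4.11}$$

Let $v'$ be a point of the support of $\nu$ with $\nu(-\infty,v'-5\rho]\ge1/K$, and let $|y-a-v'|\le3\rho$. By (4.11), $\Gamma(y|x)=K^2\varphi(y)$ for all $x\in V_i(\theta)$ with $v(x)\le v'-5\rho$. Thus $y$ is covered.

The points $v'$ with $\nu(-\infty,v'-5\rho]<1/K$ have $\nu$-mass at most $1/K+K^{-4}$, by (4.7). Only these points contribute, through the singularity $a$, to the last integral in (4.10). Summing over $a$, we bound that integral by $C\rho^\alpha/K$.

Finally, restore the part $f^{\rm i}-\tilde f$ by (4.8), multiply by $\mu(V_i)$ and sum over $i$. Homogeneity and subadditivity give (b). □

With a fixed rule for breaking ties, these constructions are measurable in $\mu$ and $\theta$.

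### C. Proof of Theorem 1

Let $U$ be any admissible message. All bounds below are uniform in $U$. Enlarge $C_1$ so that $g(\theta,\cdot)$ varies by at most $C_1\delta$ on each cell. Let $\eta$ be the error term of Lemma 1(c) for $r=C_1\delta$, so that $\eta\asymp n^{-\varepsilon/2}$. Take $S$, $W$ and $q_t$ from Proposition 1, and give $W$ to the statistician.

*Step 1: the design selected by the message.* For $t\notin S$ put

$$\ell_t=\frac{dq_t}{dP_t},\qquad\Lambda=h^{-\beta+(2p+1)\varepsilon},\qquad\mathcal H_t=\{\ell_t>\Lambda\}.$$

The function $\ell\log\ell-\ell+1$ is nonnegative, and its integral against $P_t$ is $\mathrm{KL}(q_t\|P_t)$. Hence $(\log\Lambda-1)\,q_t(\mathcal H_t)\le\mathrm{KL}(q_t\|P_t)$. By Proposition 1(a), the measure

$$\xi_n=E\sum_{t\notin S}q_t(\,\cdot\cap\mathcal H_t)$$

has mass at most $k/(\log\Lambda-1)$. It does not depend on $\theta$. By (2.4) and (G1), there is an interval $J$ of length $1/\log n$, with $J+[-\Delta,\Delta]\subset\Theta$, on which

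$$\int\dot g(\theta,x)^\alpha\,\xi_n(dx)\le(D+o(1))\frac{k}{\log\Lambda}.\tag{4.12}$$

Call a cell *rare* if its probability is below $\delta^{2p}$. Only $O(\delta^{-3p/2})$ cells meet the ball $\{|x|\le\delta^{-1/2}\}$. So (X1) shows that the rare cells have total probability $O(\sqrt\delta)$.

If $t\notin S$ and $Q_t$ is not rare, let $\mu_t$ be the restriction of $q_t$ to $\mathcal H_t^c$. Then $\mu_t\le h^{\varepsilon-\beta}P$. Apply Proposition 2 to $\mu_t$, and put $L_t(\theta)=L(\theta)\setminus\mathcal H_t$. For all other $t$ put $\mu_t=0$ and $L_t(\theta)=\varnothing$. By (4.5) there is a nonrandom $\theta_0\in J$ with

$$E\sum_t\mu_t\big(L_t(\theta_0)^c\big)\le Cn(\log n)/K.$$

Put $v=g(\theta_0,\cdot)$ and $w=\dot g(\theta_0,\cdot)$. Call $t$ *hidden* if $X_t\in L_t(\theta_0)$, and *exposed* otherwise. An exposed index lies in $S$, or has a rare cell, or has $X_t\in\mathcal H_t$, or is counted in the last display. Thus $M=\sum_{t\text{ exposed}}w(X_t)^\alpha$ satisfies

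$$EM\le(D+o(1))\frac{k}{\log\Lambda}+Cn\Big(\sqrt\eta+\sqrt\delta+\frac{\log n}{K}\Big)=(D+o(1))\frac{k}{\log\Lambda}.\tag{4.13}$$

*Step 2: hidden indices are uninformative.* Let $\theta=\theta_0+u$ with $|u|\le\Delta$. Put $u_t=u$ for exposed $t$ and $u_t=0$ for hidden $t$. We compare the true law $\mathcal E_0$ of $(W,Y^n)$ with three others. In each of them the variables $Y_t-v(X_t)$ are independent given $(W,X^n)$, with densities

$$\begin{aligned}\mathcal E_1:&\quad f^{\rm o}(z)+f^{\rm i}(z-uw(X_t)),\\ \mathcal E_2:&\quad f^{\rm o}(z)+f^{\rm i}(z-u_tw(X_t)),\\ \mathcal E_3:&\quad f(z-u_tw(X_t)).\end{aligned}$$

We claim that consecutive laws have variation distance $o((h/\Delta)^2)$, uniformly in $u$.

Since $g(\theta,x)=v(x)+uw(x)+O(\Delta^2)$, Lemma 1(b) bounds the first and the third distance by

$$C(n\Delta^{2\alpha})^{1/2}+C(n\Delta^2\rho^{\alpha-2})^{1/2}.$$

This is small enough by (4.1).

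It remains to compare $\mathcal E_1$ and $\mathcal E_2$. In both, $Y_S$ is generated from $W$ in the same way, so we may omit it. Fix $u$. For $t\notin S$, let $\Gamma_t(y|x)$ be the function of Proposition 2 for $x\in L_t(\theta_0)$, and zero for other $x$. By Lemma 1(c) there is a probability density $\bar F_t$, determined by $Q_t$, with

$$(1-\eta)\bar F_t(y)\le f^{\rm o}_{C_1\delta}(y-v(x))\qquad\text{for all }x\in Q_t\cap\mathcal X.$$

The right side is at most $f^{\rm o}(y-v(x))$, and it vanishes wherever $\Gamma_t(y|x)>0$.

Put $\pi=K^3/n$ and $m_t(x)=\int f^{\rm i}+\int\Gamma_t(y|x)\,dy$. By (4.1) and Proposition 2(a), $m_t(x)\le\pi<\eta$. Therefore

$$F_t(y|x)=\frac{f^{\rm o}(y-v(x))-\Gamma_t(y|x)-(1-\eta)\bar F_t(y)}{\eta-m_t(x)}$$

is a probability density. Both $\mathcal E_1$ and $\mathcal E_2$ now have the form (4.2), with the same $\bar F_t$ and $F_t$. For $\mathcal E_1$ the third term is

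$$\pi G_t^{(1)}(y|x)=f^{\rm i}(y-v(x)-uw(x))+\Gamma_t(y|x)+(\pi-m_t(x))F_t(y|x).$$

For $\mathcal E_2$ the term $\pi G_t^{(2)}$ is the same, except that the shift $uw(x)$ is absent when $x\in L_t(\theta_0)$.

Apply Proposition 1(b) to both laws. Since $K^3\le n^{\varepsilon/8}$, we have $k\pi\sqrt\eta\le Cn^{-\varepsilon/8}\log n$, so the cost is $O(n^{-c})$. Given $(W,T)$, the two resulting laws differ only in the variables $Y_t$, $t\in T$. These are independent of each other and of the remaining responses, with densities $\bar G_t^{(1)}$ and $\bar G_t^{(2)}$, respectively.

If $\mu_t=0$ these densities coincide. Otherwise $\pi\bar G_t^{(1)}$ and $\pi\bar G_t^{(2)}$ are obtained by adding one common nonnegative function to $\Psi_1$ and $\Psi_0$. By Proposition 2(b), the remaining variation distance is at most

$$\Big(E\sum_{t\notin S}\pi H^2(\bar G_t^{(1)},\bar G_t^{(2)})\Big)^{1/2}\le C\big(n\rho^\alpha K^{-\min(1,\alpha)}\big)^{1/2}=O(n^{-c}).$$

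This proves the claim.

*Step 3: the Bayes risk.* Let $u$ be uniform on $[-\Delta,\Delta]$. Estimators may be restricted to this interval, so the Bayes risks in $\mathcal E_0$ and $\mathcal E_3$ differ by $o(h^2)$.

In $\mathcal E_3$ reveal $X^n$ as well. The pair $(W,X^n)$ is independent of $u$. Given this pair, the only informative data are the values $Z_t+w(X_t)u$ at the exposed indices. Supply $\lceil\varepsilon k/\log n\rceil$ further independent observations of weight $w_+$. The total weight

$$M'=M+w_+^\alpha\lceil\varepsilon k/\log n\rceil$$

is then at least $cn/\log n$, so $\Delta M'^{1/\alpha}\to\infty$ uniformly. Lemma 3 and Jensen's inequality show that the Bayes risk in $\mathcal E_0$ is at least

$$(\kappa-o(1))\,(EM')^{-2/\alpha}-o(h^2).$$

Since $k=O(n\log n)$, we have $h^2=O((k/\log n)^{-2/\alpha})$. With (4.13), the lower limit in the theorem is therefore at least

$$\kappa\Big(\frac{\alpha D}{\beta-(2p+1)\varepsilon}+\varepsilon w_+^\alpha\Big)^{-2/\alpha}.$$

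Let $\varepsilon\to0$. □

## 5. Encoding by selection and binning

Assume (2.3), (X1), (X2) and (G1). Fix $R>0$ and $\varepsilon\in(0,1)$, and again put $h=n^{-1/\alpha}$. Choose a design with masses $\xi_i>0$ at finitely many distinct points $x_i\in\mathcal X$ such that

$$\min_\theta\sum_i\xi_i\,\dot g(\theta,x_i)^\alpha\ge(1-\varepsilon)D.\tag{5.1}$$

An empirical measure of a nearly optimal design will do, by (G1) and the uniform law of large numbers. Let $\mathcal B_i$ be disjoint balls about the $x_i$, whose radii tend to zero so slowly that $P(\mathcal B_i)\ge(\log n)^{-1/2}$. Put

$$m=\frac{(1-\varepsilon)\,\alpha nR}{(\beta+(d+1)\varepsilon)\log n}.\tag{5.2}$$

*Selection.* For each $i$, the helper takes the first $\lceil\xi_im\rceil$ indices $t<n$ with $X_t\in\mathcal B_i$. Together they form the *main sample*. The next $\lceil\varepsilon m\rceil$ such indices for $\mathcal B_1$ form the *pilot sample*. Naming all these sets costs $O(m\log(n/m))=o(n)$ nats.

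If there are too few such indices, the helper sends a failure symbol. This has probability $O(\exp(-cn/\sqrt{\log n}))$. Given a successful selection, the selected covariates are independent with laws $P(\cdot\,|\mathcal B_i)$.

*Quantization.* By (X2) there is a set $\mathcal N\subset\mathcal X$ of $O(h^{-d})$ points such that each selected $X_t$ is within $h$ of a point $\bar X_t\in\mathcal N$. For the pilot sample the helper sends the $\bar X_t$.

*Binning.* For the main sample he sends only $\psi(\bar X_t)$, where $\psi$ maps $\mathcal N$ into a set of $N=\lceil h^{-\beta-\varepsilon}\rceil$ bins. If $\alpha\ge1$, then $N\ge|\mathcal N|$ for large $n$, and we take $\psi$ injective.

If $\alpha<1$, we use a family of $O(|\mathcal N|^2)$ maps in which any two distinct points collide under at most a fraction $1/N$ of the maps [Carter and Wegman (1979)]. Since $P$ has no atoms, the helper can choose a uniform member $\psi$ as a function of the unused covariate $X_n$. He names it with $O(\log n)$ nats.

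The encoder is deterministic, and the logarithm of the size of its range is at most

$$m(\beta+\varepsilon+\varepsilon d)\log(1/h)+o(n)=(1-\varepsilon)nR+o(n).$$

So its rate is at most $R$ for large $n$.

## 6. Asymptotic achievability of the bound

**THEOREM 2.** *Assume* (Z1), (Z2), (2.3), (X1), (X2) *and* (G1)–(G3). *Then for every $R>0$,*

$$\lim_{n\to\infty}\Big(\frac{n}{\log n}\Big)^{2/\alpha}e_n(R)=\lim_{n\to\infty}\Big(\frac{n}{\log n}\Big)^{2/\alpha}e_n^*(R)=\kappa\Big(\frac{\beta}{\alpha DR}\Big)^{2/\alpha}.$$

**PROOF.** By Theorem 1 it suffices to bound $e_n(R)$ from above. We use the encoder of Section 5 and condition on a successful selection. Failure contributes negligibly because $\Theta$ is bounded. All estimates below are uniform in $\theta$.

*The preliminary estimator.* Let $C_2$ be the Lipschitz constant of $g$ in $x$, and put

$$\tilde\theta=\max\{\vartheta\in\Theta:g(\vartheta,\bar X_t)\le Y_t+C_2h\text{ for all pilot indices }t\}.\tag{6.1}$$

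Since $Z_t\ge0$, the true parameter belongs to this set, and

$$0\le\tilde\theta-\theta\le w_-^{-1}\big(\min_{\text{pilot}}Z_t+2C_2h\big).$$

By (Z1), the minimum exceeds $z\in(0,1]$ with probability at most $\exp(-c\varepsilon mz^\alpha)$. As $\Theta$ is bounded,

$$E_\theta|\tilde\theta-\theta|^4\le C_\varepsilon m^{-4/\alpha}.\tag{6.2}$$

*The point process.* Condition on the pilot sample. For a main index $t$ with $X_t\in\mathcal B_i$, put $w_t=\dot g(\tilde\theta,x_i)$. Let

$$M=\sum w_t^\alpha,\qquad b=M^{-1/\alpha},\qquad u=(\theta-\tilde\theta)/b.$$

By (5.1), $(1-\varepsilon)Dm\le M\le Cm$. In particular $h=o(b)$.

Fix $A$, and then $B$ with $\kappa(A,B)<\kappa+\varepsilon$. For every main index $t$, every $a\in\Sigma$ and every $x\in\mathcal N$ with $\psi(x)=\psi(\bar X_t)$, the statistician records the point

$$\Big(a,\ \frac{Y_t-g(\tilde\theta,x)-a}{w_tb}\Big)$$

if it lies in $\Sigma\times[-B,B]$. Call the point *true* if $x=\bar X_t$, and *false* otherwise.

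If $|u|\le A$, condition (G1) gives

$$Y_t-g(\tilde\theta,\bar X_t)=Z_t+w_tb(u+\zeta_t),$$

where $\max|\zeta_t|\to0$ uniformly over the values of the selected covariates. By Lemma 2, applied conditionally on these values, the true points are within $o(1)$ of $\Pi_u$ in variation.

If $\alpha\ge1$ there are no false points. If $\alpha<1$, then (G3) bounds the density of each selected $Y_t$ by $C\sqrt{\log n}$. The map $\psi$ is independent of the selected data. So the expected number of false points is at most

$$CB\,m\,|\mathcal N|\,N^{-1}\,b\sqrt{\log n}\ \le\ h^{-\alpha-d+\beta+\varepsilon+1}(\log n)^C=h^\varepsilon(\log n)^C,$$

which tends to zero.

*The final estimator.* Let $\hat u$ be an estimator for the Poisson experiment with values in $[-A,A]$ and maximal risk below $\kappa+\varepsilon$. Apply it to the recorded points, and put $\hat\theta=\tilde\theta+b\hat u$.

On $\{|u|\le A\}$ the conditional risk is at most $b^2(\kappa+\varepsilon+o(1))$. On $\{|u|>A\}$ we have $|\hat\theta-\theta|\le2|\tilde\theta-\theta|$, so by (6.2) this event contributes at most $C_\varepsilon A^{-2}m^{-2/\alpha}$. Hence

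$$\limsup_{n\to\infty}m^{2/\alpha}e_n(R)\le\frac{\kappa+\varepsilon}{((1-\varepsilon)D)^{2/\alpha}}+\frac{C_\varepsilon}{A^2}.$$

Let $A\to\infty$, insert (5.2), and let $\varepsilon\to0$. □

**REMARKS.**

1. If the covariates are known, the estimator (6.1) applied to all of them has risk $O(n^{-2/\alpha})$. By Theorem 1, this order cannot be retained with $R_n=o(\log n)$.

2. For finite $\mathcal X$, the case of the achievability theorem of Ahlswede and Burnashev, the helper can send a fixed fraction of the covariates exactly. No logarithm is then lost, even with nonregular noise.

3. Within the class of Theorem 2, the limit depends on $P$ only through its support. The helper can describe only a vanishing fraction of the sample, and selecting that fraction costs no rate.

4. We have not determined the exact asymptotics for $\beta\le0$, for $\alpha=2$, or when the statistician may send messages to the helper.

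## 7. Evaluation of the formula

*The constant $\kappa$.* For standard exponential noise, the smallest point of $\Pi_u$ is sufficient. As $B\to\infty$ the experiment becomes the observation of $u+E_1$, with $E_1$ standard exponential. For uniform noise on $[0,1]$ it becomes the observation of $u+E_1$ and $u-E_2$, with $E_2$ an independent copy of $E_1$. As $A\to\infty$ the minimax risks of these location experiments tend to the risks of their Pitman estimators. These are $\operatorname{Var}E_1=1$ and $\operatorname{Var}((E_1-E_2)/2)=\frac12$.

*Location families.* Let $g=\theta+x$, and assume (X1), (X2) and (2.3). Then (G1) holds and $D=1$. The set in (G2) is empty for $r<1$, so (G2) holds with $\sigma=1$.

For (G3), note that $f_r^{\rm o}$ is bounded, being integrable with an integrable derivative. Thus $f(z)\le C(1+\langle z\rangle^{\alpha-1})$ when $\alpha<1$. By (X1) and $d>1-\alpha$, the convolution of this bound with $P$ is bounded. Theorem 2 therefore gives

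$$e_n(R)\sim\kappa\left(\frac{\big(d-(1-\alpha)_+\big)\log n}{\alpha\,nR}\right)^{2/\alpha}.\tag{7.1}$$

A bounded density has $d=1$, which yields Example 1. The formula also covers the Cantor distribution, with $d=\log2/\log3$, whenever $\alpha>1-d$.

*Polynomials.* In Example 2 we have $\alpha=1$ and $\beta=d=p$. By the Remez inequality, a polynomial of degree at most $p-1$ that is bounded by $r$ on a subset of $[0,1]$ of measure $\lambda$ is bounded by $(4/\lambda)^{p-1}r$ on $[0,1]$. This gives (G2) with $\sigma=1/(p-1)$. Since $\dot g(\theta,x)\ge\dot g(0,x)=x_2$, we have $D=\max x_2=1$. Hence

$$e_n(R)\sim\Big(\frac{p\log n}{nR}\Big)^2.\tag{7.2}$$
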